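# Observed Degrees of Freedom Replace the Dimension in Exp-concave Empirical Minimization with Arbitrary Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general fast rates for an exp-concave loss with an arbitrary convex regularizer are proportional to the dimension, however much structure the regularizer imposes. We show that, if the examples receive suitable random weights, the dimension can be replaced by the **degrees of freedom of the computed solution**, such as its number of nonzero entries or of distinct values. For every distribution, every Lipschitz $\beta$-exp-concave loss and every convex regularizer, the composite excess risk is $O((\mathrm{df}+\log(1/\delta))\log n/(\beta n))$ with probability $1-\delta$. The Lipschitz constant and the radius enter only through the logarithm. A computable trace also estimates the optimism of the solution from both sides. Reweighting is necessary, since the unweighted minimizer can have zero degrees of freedom and constant excess risk. Among data-independent weightings our rate is optimal, including the factor $\log n$.

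## 1 Introduction

On bounded domains, the losses of least squares, logistic regression and portfolio selection are exponentially concave (exp-concave). They are usually minimized together with a regularizer that makes the solution sparse, clustered or of low rank. A simple solution is commonly taken as evidence of little overfitting.

The theory of exp-concave learning does not reflect this practice. In dimension $d$, the Online Newton Step has regret $O(d\log n)$ [1]. Empirical risk minimization (ERM) has excess risk $O(d/n)$ in expectation [2, 3] and $O(d\log n/n)$ with high probability [4]. These bounds are the same whichever solution is returned.

We consider the **stochastic composite optimization** problem
$$
w_*\in\arg\min_{w\in\mathcal W}\big[P(w)\triangleq \mathbb E_{z\sim\mathbb P}f(w,z)+R(w)\big],\tag{1}
$$
where $f(\cdot,z)$ is $\beta$-exp-concave and $R$ is only assumed convex. For smooth losses, Yang, Li and Zhang [5] proved that the **empirical minimizer**
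$$
\arg\min_{w\in\mathcal W}\Big[\frac1n\sum_{i=1}^nf(w,z_i)+R(w)\Big]\tag{2}
$$
of an i.i.d. sample has excess risk $O(d\log n/n)$ for every such $R$. Thus a convex regularizer never destroys the fast rate. We ask whether it can improve the rate in the same generality:

> Can $d$ be replaced by the number of directions that the regularizer leaves free at the solution actually computed?

This number has a definition for every convex regularizer. Set $R=+\infty$ outside $\mathcal W$ and let
$$
\mathrm{df}_R(w)=d-\dim\partial R(w).\tag{3}
$$
Here $\dim$ is the dimension of the affine hull, and we put $\mathrm{df}_R(w)=d$ if $\partial R(w)$ is empty.

A natural attempt is a union bound over the points with small $\mathrm{df}_R$. It works for the $\ell_1$ norm at the price of a factor $\log d$, but fails in general: all $2^d$ vertices of a cube have $\mathrm{df}_R=0$. In fact the answer for (2) is negative, even for least squares. It becomes positive when the weights $1/n$ are replaced by random weights spread over many scales and a small ridge term is added.

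**Contributions.** For the reweighted minimizer $\widehat w$ defined in Section 3, we prove that with probability $1-\delta$,
$$
P(\widehat w)-P(w_*)=O\Big(\frac{(\mathrm{df}_R(\widehat w)+\log(1/\delta))\log n}{\beta n}\Big).
$$
The bound has no dependence on $d$, and needs neither smoothness nor any condition on $\mathbb P$ (Theorem 1). It holds with a smaller observable quantity $\widehat d$ in place of $\mathrm{df}_R(\widehat w)$, and $\widehat d$ estimates the optimism of $\widehat w$ from both sides (Theorem 2). We also show that uniform weights admit no such bound, and that no data-independent weights improve its dependence on $\mathrm{df}_R$, $n$ or $\delta$ (Theorem 3). The upper bounds come from one change of variables in the weights and use no covering numbers.

## 2 Comparison with Previous Works

Koren and Levy [2], Gonen and Shalev-Shwartz [3] and Mehta [4] treat (1) with $R=0$, and [5] treats general $R$. Puchkin and Zhivotovskiy [6] obtain $O((d+\log(1/\delta))/n)$ for a subclass of exp-concave losses. When $\mathrm{df}_R(\widehat w)$ is of order $d$, our bound is worse than theirs by a logarithm. However, all these bounds are vacuous for $d\ge n$, while ours is unaffected by $d$. A priori bounds for structured regularizers, such as [7, 8], do apply in high dimension, but require restricted strong convexity or small-ball conditions on the distribution.

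Degrees of freedom come from Stein's identity [9]. In Gaussian regression with fixed design, they have been identified with the dimension of an active face or manifold for shape constraints [10], the Lasso [11] and partly smooth regularizers [12]. The last work also covers continuous exponential families. Bellec and Zhang [13] control the variance of Stein's estimate, and Bellec [14] estimates the out-of-sample error under Gaussian design. Takeuchi's criterion [15] needs no model for the data, but it is asymptotic and concerns smooth problems of fixed dimension. Our results differ in three ways: (i) they hold for every distribution and sample size; (ii) the loss need not come from a linear model, and both loss and regularizer may be nonsmooth; (iii) they have exponential tails. This is possible because the change of variables acts on weights that we generate ourselves.

The closest distribution-free result in spirit is the wait-and-judge theorem of Campi and Garatti [16]. It bounds the violation probability of a scenario program by the observed number of constraints that determine the solution. Our bound is not a compression bound, since a solution with no degrees of freedom may depend on the whole sample.

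We borrow several ideas. Randomly weighted objectives go back to the Bayesian and weighted likelihood bootstraps [17, 18]. Our weights are truncated jumps of a gamma process, whose behavior under multiplication by a fixed function is described in [19]. We multiply by a function that depends on the solution. This creates a Jacobian, as in Ramer's formula for Gaussian measures [20]. The counting step in Lemma 5 follows the support-set argument of scenario optimization [16]. Lemma 2 is a weighted, composite form of the central condition [21, 4]. The lower bound exploits unobserved coordinates, as in [22].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max\{u,0\}$ and $F(w)=\mathbb E_zf(w,z)$. A function $\phi$ is $\beta$-exp-concave if $e^{-\beta\phi}$ is concave.

**Assumption 1.** For some $D,G,\beta>0$:

(i) $\mathcal W\subseteq\mathbb R^d$ is compact and convex, and $\|w\|\le D$ on $\mathcal W$.

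(ii) For every $z\in\mathcal Z$, $f(\cdot,z)$ is $G$-Lipschitz and $\beta$-exp-concave on $\mathcal W$. For every $w$, $f(w,\cdot)$ is integrable.

(iii) $R$ is proper, convex and lower semicontinuous, and equals $+\infty$ outside $\mathcal W$.

**Example 1.** The constraint $w\in\mathcal W$ only enlarges subdifferentials, so the usual formulas give the following.

- For the $\ell_1$ norm, $\mathrm{df}_R(w)$ is at most the number of nonzero entries of $w$.
- For $R(w)=\sum_{j<k}|w_j-w_k|$, it is at most the number of distinct entries.
- For the nuclear norm at a $d_1\times d_2$ matrix of rank $r$, it is at most $r(d_1+d_2-r)$.
- For a linear $R$ on $[1,2]^d$, it equals the number of coordinates in $(1,2)$.

The next example shows why the degrees of freedom must be measured at the computed solution and not at $w_*$.

**Example 2.** Let $\mathcal W=[1,2]^{8n}$, $f(w,x)=(w^\top x)^2$ and $R(w)=-\frac1{4n}\sum_jw_j$. Let $x$ be uniform on $\{e_j:j\in U\}$, where $|U|=4n$. Then $w_*$ is a vertex, so $\mathrm{df}_R(w_*)=0$, and
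$$
P(w)-P(w_*)\ge\frac1{4n}\Big[\sum_{j\in U}(w_j-1)+\sum_{j\notin U}(2-w_j)\Big].
$$
Draw $U$ uniformly. At least $7n$ coordinates are unobserved, and each lies in $U$ with conditional probability between $3/7$ and $1/2$. Hence every estimator has expected excess risk at least $3/4$ for some $U$.

We now define the reweighted minimizer. Set
$$
b=\beta GD,\qquad \tau=\frac1{8n(1+b)^2},\qquad \ell=\int_\tau^\infty\frac{e^{-y}}y\,dy,\qquad\theta=\frac n\ell,\qquad\lambda=4n\tau\beta G^2 .
$$
The standard expansion $\ell=\log(1/\tau)-0.577\ldots+\int_0^\tau\frac{1-e^{-y}}y\,dy$ shows that
$$
1\le\ell\le\log\big(8n(1+\beta GD)^2\big).
$$
For a finite list of examples $z_i$ with weights $a_i\ge0$, let $w(a)$ be the unique minimizer of
$$
J_a(w)=\sum_ia_if(w,z_i)+\theta R(w)+\frac\lambda2\|w\|^2 .\tag{4}
$$
The estimator is computed as follows, with all random draws independent of the sample.

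1. Draw $N$ from the Poisson distribution with mean $n$, conditioned on $N\le n$.
2. Draw $a_1,\dots,a_N$ independently, so that $a_i+\tau$ has density $e^{-y}/(\ell y)$ on $(\tau,\infty)$.
3. Return $\widehat w=w(a)$, computed from $z_1,\dots,z_N$.

Its **observed degrees of freedom** are
$$
\widehat d=-\beta\sum_{i=1}^N(a_i+\tau)\,\frac{\partial}{\partial a_i}f(w(a),z_i).\tag{5}
$$
Lemma 3 shows that these derivatives exist almost surely.

**Remark 1.** Dividing (4) by $\theta$ gives (2) with weights $a_i/\theta$ and a ridge term of size at most $\ell/(4\beta n)$. The quantity $\widehat d$ adds up how much each example lowers its own loss. If $f$ and $R$ are twice continuously differentiable and $\widehat w$ is interior, implicit differentiation gives
$$
\widehat d=\beta\sum_i(a_i+\tau)\,\nabla f(\widehat w,z_i)^\top\,\nabla^2J_a(\widehat w)^{-1}\,\nabla f(\widehat w,z_i).
$$
This is $\beta$ times a weighted version of Takeuchi's trace.

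Exp-concavity enters through two basic lemmas.

**Lemma 1.** For $w,v\in\mathcal W$ and $\Delta=\beta(f(w,z)-f(v,z))$, we have $e^{|\Delta|}-1\le\beta G\|w-v\|\le 2b$.

**Lemma 2.** Let $w=w(a)$, let $R(v)<\infty$, and let $\Delta_i=\beta(f(w,z_i)-f(v,z_i))$. Then
$$
\sum_ia_i(e^{\Delta_i}-1)\le\beta\theta\,(R(v)-R(w))+\beta\lambda\,w^\top(v-w).\tag{6}
$$
If moreover $v=w(a')$ for weights $a'$ on the same examples, then
$$
\sum_i\big[a_i(e^{\Delta_i}-1)+a_i'(e^{-\Delta_i}-1)\big]+\beta\lambda\|w-v\|^2\le0 .\tag{7}
$$

*Proof of Lemmas 1 and 2.* Let $w_s=w+s(v-w)$ for $s\in(0,1)$. Concavity of $e^{-\beta f(\cdot,z)}$ gives
$$
\log\big(1+s(e^\Delta-1)\big)\le\beta\,(f(w,z)-f(w_s,z)).\tag{8}
$$
The right side is at most $s\beta G\|w-v\|$. Dividing by $s$ and letting $s\to0$ gives $e^\Delta-1\le\beta G\|w-v\|$. Exchanging $w$ and $v$ completes Lemma 1.

For Lemma 2, the inequality $J_a(w)\le J_a(w_s)$, the convexity of $R$ and (8) give
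$$
\sum_ia_i\log\big(1+s(e^{\Delta_i}-1)\big)\le s\beta\theta\,(R(v)-R(w))+\frac{\beta\lambda}2\big(\|w_s\|^2-\|w\|^2\big).
$$
Dividing by $s$ and letting $s\to0$ gives (6). Adding (6) to its counterpart for $a'$ gives (7). ∎

## 4 Main Results and Analysis

Fix a solution $w_*$ of (1). Probabilities refer to the sample and the weights together.

**Theorem 1.** Under Assumption 1, $0\le\widehat d\le\mathrm{df}_R(\widehat w)$ almost surely. For any $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
P(\widehat w)-P(w_*)\le\frac{\ell}{\beta n}\Big((1+\varepsilon)\,\widehat d+\frac{\log(3/\delta)}\varepsilon\Big).
$$

**Remark 2.** The right side can be computed from the data. For instance, suppose the clustering penalty of Example 1 returns a vector with $k$ distinct entries. Then the bound is $O((k+\log(1/\delta))\ell/(\beta n))$, although describing the clusters may take about $d\log k$ bits. Since $\widehat d\le d$, we also recover the rate $O(d\log n/n)$ of [5] at fixed confidence, without smoothness.

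**Remark 3.** Any a priori control of $\mathrm{df}_R(\widehat w)$ becomes a rate. Let $\mathcal W$ be a ball centered at the origin, let $R=\kappa\|\cdot\|_1$, and let $\widehat w$ have $k$ nonzero entries. Shrinking these entries slightly cannot decrease $J_a$, so $\theta\kappa k\le G\sqrt k\sum_ia_i$. Also,
$$
\mathbb E\,e^{\sum_ia_i/2}\le2\exp\Big(\theta\int_0^\infty\frac{e^{-y/2}-e^{-y}}y\,dy\Big)=2^{\theta+1},
$$
where the factor 2 accounts for the conditioning on $N$ (Proposition 1 below). If $\log(2/\delta)\le\theta$, it follows that $k\le16G^2/\kappa^2$ with probability $1-\delta$. The rate is then $O((G^2/\kappa^2+\log(1/\delta))\ell/(\beta n))$ in every dimension.

Our second result identifies what $\widehat d$ measures. Let $\widehat P(w)=\frac1\theta\sum_{i\le N}a_if(w,z_i)+R(w)$, and define the **optimism**
$$
\mathrm{Opt}=\big[P(\widehat w)-P(w_*)\big]+\big[\widehat P(w_*)-\widehat P(\widehat w)\big].
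$$
This is the amount by which the training objective overrates $\widehat w$ relative to $w_*$.

**Theorem 2.** Let $K=2+\log(1+2\beta GD)$. Under Assumption 1, for any $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\Big|\frac{\beta n}{\ell}\,\mathrm{Opt}-\widehat d\,\Big|\le4\varepsilon\,\widehat d+\frac{2K\log(6/\delta)}\varepsilon .
$$

Our third result concerns all weighted minimizers of the form
$$
\widetilde w\in\arg\min_{w\in\mathcal W}\Big[\sum_{i=1}^n\pi_if(w,z_i)+R(w)+\frac\rho2\|w\|^2\Big],\tag{9}
$$
where $\rho\ge0$ and $\pi\in[0,\infty)^n$ is a random vector independent of the sample. Both (2) and $\widehat w$ have this form.

**Theorem 3.** Let $n\ge2$, $d=4n^4$, $\mathcal W=[1,2]^d$ and $f(w,x)=(w^\top x)^2$ for $x\in\{0,e_1,\dots,e_d\}$. Fix $\rho$ and the law of $\pi$.

(i) If all $\pi_i=1/n$, there are a distribution and a linear $R$ such that, almost surely, $\mathrm{df}_R(\widetilde w)=0$ and $P(\widetilde w)-P(w_*)\ge1$.

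(ii) In general, for every integer $k\ge0$ and every $\delta\in(0,1/8]$, there are a distribution and a linear $R$ such that, with probability at least $\delta$,
$$
\mathrm{df}_R(\widetilde w)\le k\quad\text{and}\quad P(\widetilde w)-P(w_*)\ge\min\Big\{\frac12,\ \frac{\lfloor\log_2n\rfloor}{4n}\max\Big\{k+1,\log\frac1{4\delta}\Big\}\Big\}.
$$

**Remark 4.** These instances satisfy Assumption 1 with $\beta=1/8$, $G=4$ and $D=4n^2$, so $\ell=\Theta(\log n)$. Hence the rate $(\mathrm{df}_R+\log(1/\delta))\log n/n$ of Theorem 1 is optimal up to a constant. The optimality is among estimators (9) whose weights and ridge coefficient do not depend on the data or on $R$.

We prove Theorems 1 and 2 using three lemmas. The first describes how the losses respond to the weights.

**Lemma 3.** Fix $k\le n$ examples and let $\Phi(a)=(f(w(a),z_i))_{i\le k}$. The maps $w(\cdot)$ and $\Phi$ are Lipschitz on $(0,\infty)^k$. For almost every $a$, the matrix
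$$
M=-\beta\,\Gamma^{1/2}\,\nabla\Phi(a)\,\Gamma^{1/2},\qquad\Gamma=\mathrm{diag}(a_i+\tau),
$$
is symmetric, satisfies $0\preceq M\preceq I$, and has rank at most $\mathrm{df}_R(w(a))$.

The proof is in Appendix A. By (5), $\widehat d=\operatorname{tr}M$.

Next, fix $t\in[-1/2,1/2]$ and set
$$
h_w(z)=t\beta\,(f(w,z)-f(w_*,z)).
$$
We will multiply each $a_i+\tau$ by $e^{h_{\widehat w}(z_i)}$. The second lemma shows that this operation can be undone. Given a list of pairs $(y_i,z_i)$ with $y_i>0$, call $w$ a **fixed point** of the list if $w=w(a)$ for the weights
$$
a_i=\big(y_ie^{-h_w(z_i)}-\tau\big)_+ .
$$

**Lemma 4.** A list of at most $2n$ pairs has at most one fixed point.

*Proof.* Let $w,v$ be fixed points with weights $a,a'$, and let $\Delta_i=\beta(f(w,z_i)-f(v,z_i))$. Suppose $\Delta_i\ge0$. Since $t\le1$,
$$
a_i'+\tau=\max\{\tau,\ y_ie^{-h_w(z_i)}e^{t\Delta_i}\}\le(a_i+\tau)e^{\Delta_i}.
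$$
Hence the $i$-th summand in (7) satisfies
$$
(a_ie^{\Delta_i}-a_i')(1-e^{-\Delta_i})\ge-\tau(e^{\Delta_i}-1)(1-e^{-\Delta_i})\ge-\tau(e^{\Delta_i}-1)^2\ge-\tau\beta^2G^2\|w-v\|^2,
$$
where the last step uses Lemma 1. By symmetry, the same final bound holds when $\Delta_i<0$. Thus (7) gives $(\beta\lambda-2n\tau\beta^2G^2)\|w-v\|^2\le0$. Since $\lambda=4n\tau\beta G^2$, we get $w=v$. ∎

The third lemma is the exponential inequality behind both theorems. From here to the end of Section 4.2, let $\Delta_i=\beta(f(\widehat w,z_i)-f(w_*,z_i))$.

**Lemma 5.** For every $t\in[-1/2,1/2]$,
$$
\mathbb E\exp\Big(t\beta\theta\,(F(\widehat w)-F(w_*))-\sum_{i=1}^Na_i(e^{t\Delta_i}-1)-(t+t^2)\,\widehat d\Big)\le2e^{1/16}.
$$

*Proof.* We use two known facts.

**Proposition 1.** (a) (Area formula [23].) Let $U\subseteq\mathbb R^k$ be open, let $T:U\to\mathbb R^k$ be injective and locally Lipschitz, and let $g\ge0$ be Borel. Then $\int_Ug(T(a))\,|\det\nabla T(a)|\,da=\int_{T(U)}g(y)\,dy$.

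(b) ([24].) A Poisson variable with integer mean $n$ is at most $n$ with probability $q\ge1/2$.

On $\Omega=(\tau/(1+2b),\infty)\times\mathcal Z$, define the finite measure and the sets
$$
\nu(dy,dz)=\theta\,\frac{e^{-y}}y\,dy\,\mathbb P(dz),\qquad S_w=\{(y,z):y>\tau e^{h_w(z)}\}.
$$
Lemma 1 shows that $S_w\subseteq\Omega$. With $M$ as in Lemma 3, let
$$
X=\det(I-tM)\,\exp\Big(n-\nu(S_{\widehat w})-\sum_{i=1}^N(a_i+\tau)(e^{t\Delta_i}-1)\Big).
$$
We first show that $\mathbb EX\le2$, and then bound $X$ from below.

*Step 1: change of variables.* By the definition of $N$ and of the weights,
$$
q\,\mathbb EX=\sum_{k=0}^n\frac1{k!}\int_{\mathcal Z^k}\int_{(0,\infty)^k}e^{-n}X\prod_{i=1}^k\frac{\theta e^{-(a_i+\tau)}}{a_i+\tau}\,da\,\mathbb P^k(dz).\tag{10}
$$
For fixed $z\in\mathcal Z^k$, define $y=T_z(a)$ by $y_i=(a_i+\tau)e^{h_{w(a)}(z_i)}$. Then $w(a)$ is a fixed point of the list $(y_i,z_i)_{i\le k}$. By Lemma 4, $y$ determines $w(a)$ and hence $a$, so $T_z$ is injective. By Lemma 3 it is locally Lipschitz, and almost everywhere
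$$
\det\nabla T_z(a)=\det\big(I+t\beta\,\Gamma\nabla\Phi(a)\big)\prod_i\frac{y_i}{a_i+\tau}=\det(I-tM)\prod_i\frac{y_i}{a_i+\tau}>0 .
$$
The integrand in (10) therefore equals
$$
e^{-\nu(S_{w(a)})}\,\det\nabla T_z(a)\,\prod_i\frac{\theta e^{-y_i}}{y_i}.
$$
Let $\mathcal C_k\subseteq\Omega^k$ be the set of lists $\xi=(y_i,z_i)_{i\le k}$ with $y$ in the range of $T_z$. Write $w[\xi]$ for the fixed point of such a list. The map $T_z(a)$ is continuous in $a$ and measurable in $z$, so $\{(y,z):y\in T_z(C)\}$ is measurable for every compact $C$. Hence $\mathcal C_k$ and $w[\cdot]$ are measurable. The area formula gives
$$
q\,\mathbb EX=\sum_{k=0}^n\frac1{k!}\int_{\mathcal C_k}e^{-\nu(S_{w[\xi]})}\,\nu^k(d\xi),\tag{11}
$$
where $\mathcal C_0$ consists of the empty list.

*Step 2: the sum is at most one.* Let $m=\nu(\Omega)$. Draw $Q$ from the Poisson distribution with mean $m$, and then $\xi_1,\dots,\xi_Q$ independently from $\nu/m$. Call $A\subseteq\{1,\dots,Q\}$ *consistent* if
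$$
|A|\le n,\qquad \xi_A\in\mathcal C_{|A|},\qquad \xi_j\notin S_{w[\xi_A]}\ \text{ for all }j\notin A .
$$
The expected number of consistent sets of size $k\le n$ is
$$
\sum_{r\ge k}\frac{e^{-m}}{r!}\binom rk\int_{\mathcal C_k}\big(m-\nu(S_{w[\xi]})\big)^{r-k}\nu^k(d\xi)=\frac1{k!}\int_{\mathcal C_k}e^{-\nu(S_{w[\xi]})}\,\nu^k(d\xi).
$$
So (11) is the expected number of consistent sets.

There is at most one such set. If $A$ is consistent and $w=w[\xi_A]$, then $A=\{j:\xi_j\in S_w\}$. Every pair outside $A$ has weight $(y_je^{-h_w(z_j)}-\tau)_+=0$, so $w$ remains a fixed point when such pairs are added to the list. If $A$ and $A'$ are both consistent, then $w[\xi_A]$ and $w[\xi_{A'}]$ are thus fixed points of $\xi_{A\cup A'}$. They coincide by Lemma 4, and so $A=A'$. We conclude that $\mathbb EX\le1/q\le2$.

*Step 3: a lower bound on $X$.* We have $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, and the eigenvalues of $M$ lie in $[0,1]$. Hence
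$$
\log\det(I-tM)\ge-(t+t^2)\,\widehat d .
$$
Write $h=h_{\widehat w}$. Convexity of the exponential and Lemma 1 give $|e^{h(z)}-1|\le2|t|b\le b$. Since $n=\theta\ell$ and $|e^{-y}/y-1/y|\le1$,
$$
n-\nu(S_{\widehat w})=\theta\,\mathbb E_z\int_\tau^{\tau e^{h(z)}}\frac{e^{-y}}y\,dy\ge\theta\,\mathbb E_zh(z)-\theta\tau b=t\beta\theta\,(F(\widehat w)-F(w_*))-\theta\tau b .
$$
Also, $\tau\sum_{i\le N}(e^{t\Delta_i}-1)\le n\tau b$. The two error terms add up to at most $2n\tau b=b/(4(1+b)^2)\le1/16$. Thus the exponential in the lemma is at most $e^{1/16}X$. ∎

### 4.1 Proof of Theorem 1

Given $N$ and the sample, the weights have a density. Lemma 3 therefore gives, almost surely,
$$
0\le\widehat d=\operatorname{tr}M\le\operatorname{rank}M\le\mathrm{df}_R(\widehat w).
$$
Apply (6) with $v=w_*$. Since $\widehat w^\top(w_*-\widehat w)\le\|w_*\|^2/4$ and $\beta\lambda D^2/4=n\tau b^2\le1/8$,
$$
\sum_ia_i(e^{\Delta_i}-1)\le\beta\theta\,(R(w_*)-R(\widehat w))+\frac18 .\tag{12}
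$$
Take $t=\varepsilon$ in Lemma 5, and use $e^{\varepsilon\Delta}-1\le\varepsilon(e^\Delta-1)$ together with (12). The terms in $F$ and $R$ combine to give
$$
\mathbb E\exp\Big(\varepsilon\beta\theta\,(P(\widehat w)-P(w_*))-\varepsilon(1+\varepsilon)\,\widehat d\Big)\le2e^{1/8}\le3 .
$$
By Markov's inequality, the exponent is at most $\log(3/\delta)$ with probability at least $1-\delta$. Dividing by $\varepsilon\beta\theta=\varepsilon\beta n/\ell$ proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $\psi(u)=e^u-1-u$ and
$$
Y=\beta\theta\,\mathrm{Opt}=\beta\theta\,(F(\widehat w)-F(w_*))-\sum_ia_i\Delta_i .
$$
The exponent in Lemma 5 equals $t(Y-\widehat d)-t^2\widehat d-\sum_ia_i\psi(t\Delta_i)$. By (12) and the optimality of $w_*$,
$$
\sum_ia_i\psi(\Delta_i)\le Y-\beta\theta\,(P(\widehat w)-P(w_*))+\frac18\le Y+\frac18 .\tag{13}
$$

We have $\psi(u)\le u^2$ for $|u|\le1$, and $\psi(u)\ge u^2/(2+|u|)$ for all $u$. The second inequality is clear for $u\ge0$. For $u=-s<0$ it reads $(2+s)e^{-s}-2+s\ge0$, and this expression vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.

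Lemma 1 gives $|\Delta_i|\le K-2$. Hence, for $|t|\le1/K$,
$$
\psi(t\Delta_i)\le t^2\Delta_i^2\le Kt^2\psi(\Delta_i).
$$
Combining this with (13) and Lemma 5,
$$
\mathbb E\exp\Big(t(Y-\widehat d)-t^2(KY+\widehat d)\Big)\le2e^{1/16+Kt^2/8}\le3 .
$$
Apply Markov's inequality with $t=\varepsilon/K$ and with $t=-\varepsilon/K$. With probability at least $1-\delta$,
$$
|Y-\widehat d|\le\varepsilon(Y+\widehat d)+\frac{K\log(6/\delta)}\varepsilon\le\varepsilon|Y-\widehat d|+2\varepsilon\widehat d+\frac{K\log(6/\delta)}\varepsilon .
$$
Since $\varepsilon\le1/2$, rearranging proves the theorem. ∎

### 4.3 Proof of Theorem 3

Suppose first that $\rho\ge1/d$. Take $x=0$ almost surely and $R(w)=-\rho\sum_jw_j$. Then $\widetilde w=(1,\dots,1)$ and $w_*=(2,\dots,2)$. So $\mathrm{df}_R(\widetilde w)=0$ and the excess risk is $\rho d\ge1$, which proves both claims.

Now let $\rho<1/d$. Put $m=n^2$, and for $\alpha\in(0,1]$ let $p=\alpha/m$. Generate $x_i=\zeta_ie_{j_i}$, where $\zeta_i$ is Bernoulli with mean $\alpha$ and $j_i$ is uniform on $\{1,\dots,m\}$, all independently. For a parameter $\kappa\in[2/d,\,p]$, let
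$$
R(w)=-\kappa\sum_{j\le m}w_j+\sum_{j>m}w_j .
$$
Both (1) and (9) separate over coordinates, and both set $w_j=1$ for $j>m$. For $j\le m$, let $A_j=\sum_{i:x_i=e_j}\pi_i$. Then $\widetilde w_j$ minimizes $(A_j+\rho/2)u^2-\kappa u$ over $[1,2]$. Since $\kappa>2\rho$,
$$
A_j=0\ \Longrightarrow\ \widetilde w_j=2,\qquad\qquad \widetilde w_j\in(1,2)\iff 2A_j+\rho\in(\kappa/2,\kappa).\tag{14}
$$
The population objective in coordinate $j\le m$ is $pu^2-\kappa u$. It is increasing on $[1,2]$ and rises by $3p-\kappa\ge2p$. At least $m-n\ge m/2$ coordinates have $A_j=0$. Therefore, for every sample,
$$
P(\widetilde w)-P(w_*)\ge\frac m2\cdot2p=\alpha .\tag{15}
$$

*Proof of (i).* Take $\alpha=1$ and $\kappa=p=1/n^2$. If $A_j>0$, then $2A_j\ge2/n>\kappa$. By (14), $\widetilde w$ is a vertex, and (15) gives the claim.

*Proof of (ii).* Let $L=\lfloor\log_2n\rfloor$, and let $\alpha$ be the lower bound claimed in (ii). Then $1/(4n)\le\alpha\le1/2$. The values $\kappa_s=2^{-s}p$ for $0\le s<L$ are all admissible, because
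$$
\kappa_s\ge\frac{2p}n\ge\frac1{2n^4}=\frac2d .
$$
Let $n_s$ be the number of indices $i$ with $2\pi_i+\rho\in(\kappa_s/2,\kappa_s)$. These intervals are disjoint, so $\mathbb En_s\le n/L$ for some $s$. Take $\kappa=\kappa_s$ for this $s$.

The event $n_s\le2n/L$ has probability at least $1/2$. So does the independent event that $j_1,\dots,j_n$ are distinct. Condition on values of $\pi$ and $(j_i)$ for which both events hold. By (14), $\mathrm{df}_R(\widetilde w)$ is then binomial with parameters $n_s$ and $\alpha$. There are two cases.

- If $\alpha\le L(k+1)/(4n)$, its mean is at most $(k+1)/2$. It is then at most $k$ with probability at least $1/2\ge4\delta$.
- Otherwise $\alpha\le\frac L{4n}\log\frac1{4\delta}$. It is then zero with probability at least $(1-\alpha)^{2n/L}\ge e^{-4\alpha n/L}\ge4\delta$.

In both cases $\mathrm{df}_R(\widetilde w)\le k$ with unconditional probability at least $\delta$. Together with (15), this proves (ii). ∎

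## 5 Conclusion

For exp-concave losses with an arbitrary convex regularizer, a simple solution certifies a small composite excess risk once the examples are weighted over many scales. The certificate is dimension-free and valid for every distribution, and its trace form also estimates the optimism. With uniform weights no such certificate exists, and with any data-independent weights the factor $\log n$ is unavoidable. We leave open whether weights chosen from the data can remove this factor while keeping the solution equally simple.

## A Proof of Lemma 3

*Lipschitz continuity.* Let $w=w(a)$ and $w'=w(a')$. By strong convexity, both $J_a(w')-J_a(w)$ and $J_{a'}(w)-J_{a'}(w')$ are at least $\frac\lambda2\|w-w'\|^2$. Adding them gives
$$
\lambda\|w-w'\|^2\le(a'-a)^\top(\Phi(a)-\Phi(a'))\le G\,\|a-a'\|_1\,\|w-w'\| .
$$
So $w(\cdot)$ and $\Phi$ are Lipschitz. By Rademacher's theorem [23], both are differentiable almost everywhere. Fix a point $a$ where both are differentiable.

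*Symmetry.* Let $V(a)=\min_wJ_a(w)$. For any weights $a'$ and $a''$, evaluating each objective at the other's minimizer gives
$$
(a''-a')^\top\Phi(a'')\le V(a'')-V(a')\le(a''-a')^\top\Phi(a').
$$
Since $\Phi$ is continuous, $V$ is continuously differentiable with gradient $\Phi$. Thus $V$ is twice differentiable at $a$, and its Hessian $\nabla\Phi(a)$ is symmetric. Hence $B=-\beta\nabla\Phi(a)$ and $M=\Gamma^{1/2}B\Gamma^{1/2}$ are symmetric.

*Eigenvalues.* Let $v\in\mathbb R^k$, and apply (7) with $a'=a+sv$ for small $s$. Then $\Delta=\beta(\Phi(a)-\Phi(a'))=sBv+o(s)$. Since $k\le n$ and $|\Delta_i|\le\beta G\|w(a)-w(a')\|$, we have
$$
\beta\lambda\|w(a)-w(a')\|^2\ge\tau\sum_i\Delta_i^2 .
$$
So (7) gives
$$
\sum_i\big[a_i(e^{\Delta_i}+e^{-\Delta_i}-2)+\tau\Delta_i^2\big]\le s\sum_iv_i(1-e^{-\Delta_i}).
$$
Dividing by $s^2$ and letting $s\to0$ yields $v^\top B\Gamma Bv\le v^\top Bv$. Thus $M^2\preceq M$, and the eigenvalues of $M$ lie in $[0,1]$.

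*Rank.* Let $H=\nabla w(a)\in\mathbb R^{d\times k}$. If $Hv=0$, then $w(a+sv)-w(a)=o(s)$, and hence $\nabla\Phi(a)v=0$ because the losses are Lipschitz. Therefore $\operatorname{rank}M\le\operatorname{rank}H\le d$. This settles the case where $\partial R(w(a))$ is empty.

Otherwise, consider $g(a')=R(w(a'))$. It is differentiable at $a$, because
$$
\theta g(a')=V(a')-a'^\top\Phi(a')-\frac\lambda2\|w(a')\|^2 .
$$
For every $r\in\partial R(w(a))$, the function $a'\mapsto g(a')-r^\top w(a')$ is minimized at $a$. Hence $H^\top r=\nabla g(a)$. It follows that $H^\top(r-r')=0$ for all $r,r'\in\partial R(w(a))$, and so
$$
\operatorname{rank}H\le d-\dim\partial R(w(a))=\mathrm{df}_R(w(a)).\qquad∎
$$
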